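# Sharp Capacity for Programming Random Mixtures by Composition Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cell can change the amounts of its components more easily than their interactions. We determine how much control this gives in a mean-field mixture of $M\to\infty$ components with Gaussian second virial coefficients. Temperature and total density are fixed anywhere strictly on the stable side of the uniform-composition spinodal. We prove that, with high probability, composition alone can set the effective interactions among $(1-\delta)\sqrt{2M}$ chosen species exactly to a preassigned target whose operator norm is at most of the order of the bare one. The largest number of instabilities that can be made simultaneously marginal is $(1+o(1))\sqrt{2M}$. For $k$ prescribed demixing patterns on $n$ species, with $M^\delta\le k\ll n$, the threshold is $kn=M$. In each case the capacity is one real constraint per component. These are existence results about local stability.

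---

Mixtures with many components can demix in many ways, and cells exploit this to organize their interior [1]. Sear and Cuesta [2] made the instabilities of such mixtures tractable by taking the interactions to be random. Later studies obtained desired phase behavior by designing [3] or evolving [4] the interactions, of which there are about $M^2/2$.

Thewes, Krüger and Sollich [5] computed the spinodal for non-uniform compositions chosen independently of the interactions. They found that a few abundant species can dominate the instability, and suggested that fine-tuned composition could control phase separation. This raises the question of how much can be achieved with only $M$ densities.

Since densities enter the Hessian through its diagonal, parameter counting gives an upper bound, known in factor analysis as the Ledermann bound [6]. It allows at most $\sqrt{2M}$ zero modes. Stability can make this bound unattainable: if all off-diagonal entries are negative, the Perron–Frobenius theorem allows only one. For Gaussian matrices, the stabilizing diagonal of smallest trace was predicted to give of order $M^{2/5}$ zero modes [7]; see [8] for recent rigorous work and [9] for related convex problems.

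Here we show that a random mixture asymptotically attains the counting bound. Nearly every component supplies one exactly solvable design constraint, even though all densities must be positive and the mixture must not become unstable.

*Model and general results*: As in [5], the free energy density is

$$f=\tfrac12\sum_{\alpha,\gamma}\rho_\alpha\epsilon_{\alpha\gamma}\rho_\gamma+T\sum_\alpha\rho_\alpha\ln\rho_\alpha+T(1-\rho)\ln(1-\rho),$$

where $\rho=\sum_\alpha\rho_\alpha$ and $\epsilon_{\alpha\gamma}=-b+s\eta_{\alpha\gamma}$ with $s=\tilde s\sqrt M$. The symmetric matrix $\eta$ has independent standard Gaussian entries on and above the diagonal. A *composition* is a vector of relative densities $y_\alpha=M\rho_\alpha/\rho>0$ with mean one. With $u=(1,\dots,1)^{\mathsf T}$, the Hessian is

$$H=\theta uu^{\mathsf T}+\frac{MT}{\rho}\,\mathrm{diag}(1/y_\alpha)+s\eta,\qquad \theta=\frac{T}{1-\rho}-b .$$

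We fix $\tilde s>0$, $b$, $T$ and $\rho\in(0,1)$ such that

$$\tau:=\frac{T}{\rho\tilde s}>\chi_*+\frac1{\chi_*},\qquad \chi_*:=\frac{1}{\max\{1,-\theta/\tilde s\}}. \tag{1}$$

This is the stable side of the spinodal for uniform composition [2,5].

Select a set $S$ of $n$ species, and call the remaining set $R$ the *background*. If the background adjusts at fixed chemical potentials, the selected species have the Hessian

$$H^{\rm eff}=H_{SS}-H_{SR}H_{RR}^{-1}H_{RS}.$$

Its off-diagonal entries are the *effective interactions*. Divide $S$ into $k$ *scaffolds* and $n-k$ *clients*. We prescribe the effective interaction of every pair that contains a scaffold. There are

$$m=k(n-k)+k(k-1)/2$$

such pairs, and for $k=n$ these are all the pairs in $S$.

Throughout, $\delta\in(0,1/2)$ and $A>0$ are fixed, and the selected species and the target do not depend on $\eta$. "With high probability" (w.h.p.) refers to $M\to\infty$. A composition is *bounded* if all $y_\alpha$ lie in a compact subinterval of $(0,\infty)$ that depends only on the fixed parameters. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

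**Theorem 1 (interactions).** Assume (1). Let $\epsilon^\star$ be a symmetric $n\times n$ matrix supported on the $m$ prescribed pairs.

(a) Suppose $m\le(1-\delta)M$, $k\ge M^\delta$ and $\|\epsilon^\star\|\le As\sqrt n$. Then w.h.p. there is a bounded composition with $H\succ0$ and $H^{\rm eff}_{ac}=\epsilon^\star_{ac}$ for every prescribed pair.

(b) If $m\ge M$, then almost surely no composition solves these equations.

For comparison, the bare random interactions within $S$ have norm about $2s\sqrt n$.

We say that a composition *programs* a subspace $\mathcal P\subset\mathbb R^S$ if $H\succeq0$ and the restriction $v\mapsto v_S$ maps $\ker H$ bijectively onto $\mathcal P$. For $\mathcal P\ne0$ the mixture is then on its spinodal. Its instability directions, observed on $S$, are exactly the patterns in $\mathcal P$.

**Theorem 2 (instabilities).** Assume (1).

(a) If $n\le(1-\delta)\sqrt{2M}$, then w.h.p. every subspace of $\mathbb R^S$ is programmed by some bounded composition. Each resulting zero mode satisfies $|v_S|\ge c|v|$, with $c>0$ independent of $M$.

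(b) If $M^\delta\le k\le n$ and $kn+k^2/2\le(1-\delta)M$, then w.h.p. every $k$-dimensional subspace of $\mathbb R^S$ is programmed by some bounded composition.

(c) If $kn-k(k-1)/2\ge M$, then almost surely the programmable $k$-dimensional subspaces form a null set in the Grassmannian.

The mechanism is to hold the background close to its own spinodal. Its response $H_{RR}^{-1}$ is then so sensitive that small changes of composition almost completely redraw the interactions it mediates. We impose the constraints one species at a time and show that a large, widely spread set of compositions survives. A fixed point argument then removes the remaining error. Full proofs are in the Supplemental Material.

*Example 1: Maximal degeneracy.* Let $K_M$ be the largest dimension of $\ker H$ among compositions with $H\succeq0$. Theorem 2(a) with $\mathcal P=\mathbb R^S$ bounds $K_M$ from below. Conversely, a $k$-dimensional kernel restricts bijectively to some set of $k$ coordinates, so Theorem 2(c) with $n=k$ gives $K_M(K_M+1)/2<M$. Hence

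$$K_M/\sqrt{2M}\longrightarrow1\quad\text{in probability.}$$

The modes constructed keep a finite share of their weight on a vanishing fraction of the species, as in the composition-driven demixing of [5].

*Example 2: Nearly uniform background.* Suppose $\theta\ge-\tilde s$, so that (1) reads $\tau>2$. Given $\omega>0$, if $\tau$ is close enough to $2$, the constructions work with $|y_\alpha-1|\le\omega$ for all but $o(M)$ species (see Section B). Arbitrarily small relative imbalances in the background thus give the full capacity.

*Example 3: Few patterns on many species.* When $M^\delta\le k=o(n)$, parts (b) and (c) of Theorem 2 meet at $kn=M$. On $M^{2/3}$ selected species, for instance, one can prescribe any $(1-\delta)M^{1/3}$ independent patterns. Almost no family of $(1+\delta)M^{1/3}$ patterns can be prescribed.

In summary, composition controls the linear response of a random mixture up to the limit set by parameter counting. Three questions remain open. The bounds of Theorem 2 leave a gap when $k/n$ tends to a constant in $(0,1)$. The proof gives no efficient way to find the composition. Finally, as in [5], the results concern the spinodal and do not identify the phases that eventually coexist.

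## Supplemental Material

The problem is a system of random nonlinear equations, related to those studied in [10]. Several methods below are borrowed. Adding constraints successively comes from the perceptron [11], and the Brownian treatment of a partition function from [12]. The Fock space calculation follows [13], and the net argument of Section E follows [14].

We use standard Gaussian tools [15]: concentration, bounds on matrix norms, and the Sudakov–Fernique and Hanson–Wright inequalities.

### A. Reduction and converse statements

Assume the hypotheses of Theorem 1(a) and put $N=M-n$. For large $M$,

$$kn\le3N,\qquad n\le3N^{1-\delta},\qquad m+1\le(1-\delta/2)N .$$

Write

$$\frac{H}{s\sqrt N}=\mathrm{diag}(d_\alpha)-W+\frac{\kappa}{N}uu^{\mathsf T},\qquad W=-\frac{\eta}{\sqrt N}=\begin{pmatrix}W_S&B\\B^{\mathsf T}&W_R\end{pmatrix},$$

where $d_\alpha=T/(s\sqrt N\rho_\alpha)$ and $\kappa\to\theta/\tilde s$. From now on $d\in\mathbb R^N$ denotes the background entries, and $\langle\cdot\rangle$ is the average over the background. Fixing the total density means

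$$\langle1/d\rangle+\frac1N\sum_{a\in S}\frac1{d_a}=\frac1\tau\sqrt{M/N}. \tag{2}$$

Let $\mathcal S$ be the $m$-dimensional space of symmetric matrices supported on the prescribed pairs, with the Frobenius norm. Let $\Pi$ be the orthogonal projection onto $\mathcal S$. The scaled target $J=\epsilon^\star/(s\sqrt N)$ has rank at most $2k$, so

$$\|J\|^2\le A^2n/N,\qquad \|J\|_F^2\le6A^2 .$$

Define

$$G(d)=\Big(\mathrm{diag}(d)-W_R+\frac\kappa Nuu^{\mathsf T}\Big)^{-1},$$

$$\mathcal R(d)=\Pi(W_S+BG(d)B^{\mathsf T})+J,\qquad \Phi(d)=\big(\mathcal R(d),\,\langle1/d\rangle-1/\tau\big).$$

**Proposition.** There are constants $r,C_*>0$ such that w.h.p. there is a closed cube $\mathcal Q\subset[C_*^{-1},C_*]^N$ with two properties. First, $C_*^{-1}I\preceq G\preceq C_*I$ on $\mathcal Q$. Second, for every continuous $E:\mathcal Q\to\mathcal S\oplus\mathbb R$ of norm at most $r$, the equation $\Phi(d)=E(d)$ has a solution in $\mathcal Q$.

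Sections B–E prove this. We first deduce the theorems.

*Existence statements.* Write $H^{\rm eff}/(s\sqrt N)=\mathrm{diag}(d_a)-F(d)$. W.h.p. $\|B\|\le2$, $\|W_S\|=o(1)$, and every row of $B$ has length $1+o(1)$. On $\mathcal Q$ we then have

$$\|F-W_S-BGB^{\mathsf T}\|_F=O(\sqrt{n/N}),\qquad \|F\|\le C',\qquad F_{aa}\ge1/C'$$

for a constant $C'$.

Suppose the $d_a$, $a\in S$, are continuous functions of $d$ with values in a fixed compact subinterval of $(0,\infty)$. Let $E_0(d)\in\mathcal S$ be continuous with norm at most $r/2$. Absorbing the $o(1)$ terms into $E$, the Proposition solves (2) together with

$$-\Pi F(d)=J+E_0(d). \tag{3}$$

For Theorem 1(a), take $E_0=0$ and $d_a=C'+1$. Both $H_{RR}$ and $H^{\rm eff}$ are then positive definite, and hence so is $H$.

For Theorem 2, take $J=0$. Since $H_{RR}\succ0$, we have $H\succeq0$ exactly when $H^{\rm eff}\succeq0$. Restriction identifies the two kernels, through $v_R=-H_{RR}^{-1}H_{RS}v_S$, and this map has bounded norm.

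For part (a), enlarge $S$ to size $\lfloor(1-\delta)\sqrt{2M}\rfloor$, extend $\mathcal P$ by zeros, and make all selected species scaffolds. Let $Y$ be a small positive multiple of the projection onto $\mathcal P^\perp$. With $E_0=\Pi Y$ and $d_a=F_{aa}+Y_{aa}$, equation (3) gives $H^{\rm eff}=s\sqrt N\,Y$.

For part (b), make the $n$ given species clients and select $k$ further species as scaffolds. Set $d_a=C'+1$ for the clients. Their block $H_c(d)$ of the scaled effective Hessian lies between $I$ and $(2C'+1)I$. Let the columns of $P$ be a basis of $\mathcal P$, and put

$$Y(d)=(-P\;\;I)^{\mathsf T}H_c(d)\,(-P\;\;I).$$

Scale $P$ so that $\|P\|_F\le1$ and $\|\Pi Y\|_F\le r/2$. Take $E_0=\Pi Y$, and $d_a=F_{aa}+Y_{aa}$ for the scaffolds. Then $H^{\rm eff}=s\sqrt N\,Y\succeq0$, with kernel $\{(x,Px)\}$, as required.

*Converse statements.* In Theorem 1(b), condition on all interactions except the $m$ prescribed pairs. The equations force these $m$ Gaussian variables into a smooth image of an $(M-1)$-dimensional set. This has probability zero.

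For Theorem 2(c), symmetric matrices of corank $k$ form a manifold of codimension $k(k+1)/2$. On the open subset where restriction to $S$ is injective on the kernel, the pair $(y,H)$ determines $(\eta,\mathcal P)$ smoothly. The image is null when $M-1<k(k+1)/2+k(n-k)$, which is the stated condition. Fubini's theorem completes the proof. ∎

### B. Nearly marginal backgrounds

We use a large constant $\xi$, fixed before $N\to\infty$, and put $q=\xi/(1+\xi)$. **Below, the constants $c,C$ depend on neither $\xi$ nor $N$.** Terms $o(\cdot)$ refer to $N\to\infty$ at fixed $\xi$.

We need a law for a variable $g\in[c,C]$, with density at most $C$, such that

$$\mathbb Eg^2=q,\qquad \mathbb Eg\le\chi_*-c,\qquad \psi:=\mathbb E\frac{g}{1+g\,\mathbb Eg}=\frac1\tau. \tag{4}$$

To construct it, take $0<\chi<\chi_*$. Put mass $1-p$ near $\chi$ and mass $p$ near $\sqrt{(1-\chi^2)/p}$, using uniform laws on short intervals, and rescale to second moment one. As $p$ and the interval lengths vanish, $\mathbb Eg\to\chi$ and $\psi\to\chi/(1+\chi^2)$.

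By (1) we can therefore fix two such laws, both with mean below $\chi_*$, one with $\psi>1/\tau$ and one with $\psi<1/\tau$. For large $\xi$ these inequalities survive multiplication of $g$ by $\sqrt q$. By continuity, some mixture of the two rescaled laws satisfies (4).

Let $\nu_0$ be the law of $N$ independent copies, and associate with $g\in[c,C]^N$ the background

$$d_\gamma=\langle g\rangle+1/g_\gamma .$$

For Example 2, use instead two uniform laws of second moment one supported very near $1$. Each has $\mathbb Eg<1$, so $\psi<1/2$ by Jensen's inequality, and $\psi\to1/2$ as the width vanishes. Fix the wider law. For any $\tau$ sufficiently close to $2$, a narrow enough second law brackets $1/\tau$. The background values $y_\gamma=(\tau+o(1))/d_\gamma$ are then as close to $1$ as desired. The correction in Section E changes $d_\gamma$ by less than $\xi^{-4}$.

Let $\Omega$ be the set of $g\in[c,C]^N$ such that $G^{-1}\succeq\xi^{-3}I$ and such that $\langle g\rangle,\langle g^2\rangle,\langle1/d\rangle$ are within $N^{-1/3}$ of $\mathbb Eg,q,1/\tau$. This set depends only on $W_R$. For two backgrounds define

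$$\Delta^2=\langle(g-g')^2\rangle,\qquad Q(g,g')=\frac{\operatorname{tr}GG'}{N\xi}.$$

**Lemma 1.** W.h.p. $\|W_R\|\le3$, $\nu_0(\Omega)\ge1/2$, and uniformly on $\Omega^2$,

$$Q(g,g)=1+o(1),\qquad |Q(g,g')|\le\frac1{1+\xi\Delta^2/2}+o(1). \tag{5}$$

*Proof.* Fix $g$ satisfying the three moment conditions, which hold with $\nu_0$-probability tending to one. Put $D=\mathrm{diag}(d)+\kappa uu^{\mathsf T}/N$. Since $1+\kappa\langle g\rangle\ge c$, we have $D-\langle g\rangle I\succeq cI$.

On the unit sphere, compare $x^{\mathsf T}W_Rx$ with $2z\cdot x/\sqrt N$, where $z$ is standard Gaussian. The Sudakov–Fernique inequality and completion of the square give, for small $t>0$,

$$\mathbb E\lambda_{\min}(D-W_R)\ge\langle g\rangle+t-\tfrac1N\operatorname{tr}(D-\langle g\rangle-t)^{-1}\ge t(1-q)-Ct^2-o(1).$$

With $t=c/\xi$ the right side is at least $c\xi^{-2}$. Concentration and Markov's inequality give $\nu_0(\Omega)\ge1/2$ w.h.p.

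Next consider $\bigoplus_{p\ge1}(\mathbb R^N)^{\otimes p}$, with the normalized inner product on each factor. Let diagonal matrices act on the first factor, and let $\ell x=u\otimes x$. Then $\ell^*g\ell=\langle g\rangle$, and $\ell^*$ vanishes on the first summand.

By Wick's formula, the expected normalized trace of a fixed word in $W_R$ and bounded diagonal matrices is the sum over noncrossing pairings, up to a uniform $o(1)$. That sum is the expectation, in the vector $u$, of the same word with $\ell+\ell^*$ in place of $W_R$.

This approximation holds w.h.p. for all bounded diagonals at once. Indeed, the error is multilinear in the diagonals, so it suffices to check $2^{O(N)}$ sign matrices. On $\{\|W_R\|\le3\}$ the normalized trace is $O(1/N)$-Lipschitz in the standard Gaussian entries. Concentration for a Lipschitz extension bounds the probability of any fixed deviation on this set by $e^{-\mathrm{const}\cdot N^2}$.

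Now use the factorization

$$\mathrm{diag}(d)-\ell-\ell^*=(1-g\ell)^*g^{-1}(1-g\ell),\qquad \|g\ell\|^2=\langle g^2\rangle<1 .$$

This operator has spectrum in $[\xi^{-3},C]$, and its inverse maps $u$ to $\sum_{p\ge1}g^{\otimes p}$. Approximate $1/x$ uniformly by polynomials on $[\xi^{-3},C]$. The rank-one term changes the normalized trace of a polynomial by $o(1)$. We conclude that, uniformly on $\Omega^2$,

$$\frac1N\operatorname{tr}GG'=\frac{\langle gg'\rangle}{1-\langle gg'\rangle}+o(1).$$

Since $0\le\langle gg'\rangle=q-\Delta^2/2+o(1)$, this proves (5). ∎

From now on we condition on such a $W_R$. Call a pair $(g,g')$ *close* if $\Delta\le\xi^{-1/4}$. All other pairs have $|Q|\le3\xi^{-1/2}$.

We also need a bound on quadratic forms in $B$. Let $B_0$ consist of the scaffold rows. For a fixed $N\times N$ matrix $O$ with $\|O\|\le1$, and for $x\ge C$,

$$\mathbb P\Big(\|\Pi(BOB^{\mathsf T})\|_F+\big\|B_0OB_0^{\mathsf T}-\tfrac{\operatorname{tr}O}{N}I\big\|_F>x\Big)\le e^{-cxN}. \tag{6}$$

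To see this, pair either matrix with a test matrix of Frobenius norm one. The result is a centered Gaussian quadratic form whose matrix has operator norm at most $1/N$ and Frobenius norm at most $N^{-1/2}$. Apply Hanson–Wright and take a $1/2$-net in dimension at most $3N$.

Put $L=\ln^2N$. Apply (6) to $O=\xi^{-6}GG'$ with $x=\ln^{3/2}N$, over a $1/N$-net of $\Omega^2$ in the maximum norm. This net has at most $(CN)^{2N}$ points, and $G$ is Lipschitz on $\Omega$. Thus w.h.p. the following holds for every submatrix $B'$ formed from scaffold rows. The matrices $X=\xi^{-1/2}GB'^{\mathsf T}$ and $X'=\xi^{-1/2}G'B'^{\mathsf T}$ satisfy

$$\|X\|\le\xi^3,\qquad \|X^{\mathsf T}X'-Q(g,g')I\|_F\le L\qquad\text{for all }g,g'\in\Omega. \tag{7}$$

### C. Adding one species

Set $\Lambda=\ln^2\xi$ and $\sigma=e^{-\Lambda}$, so that $\sigma$ decays faster than any power of $\xi$. Let $\phi(\cdot\,;\Sigma)$ be the centered Gaussian density with covariance $\Sigma$, and write $\phi_\sigma=\phi(\cdot\,;\sigma^2I)$. The essential point of the next lemma is that its constant $C$ does not depend on the precision $\sigma$.

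**Lemma 2.** Let $X(g)$ be $N\times j$ matrices satisfying (7), with $j\le k$. Let $\nu$ be a probability measure on $\Omega$ with $\nu^{\otimes2}(\text{close})\le e^{-N}$. There is a $j\times j$ matrix $\Gamma\succeq0$ with $\operatorname{tr}\Gamma\le L^4$ and the following property. For each $h\in\mathbb R^j$ with $|h|^2\le n$, a standard Gaussian $z\in\mathbb R^N$ satisfies

$$\int\phi_\sigma(h+X^{\mathsf T}z)\,d\nu\ge\exp\big[-C(k+|h|^2+h^{\mathsf T}\Gamma h)\big]$$

with probability at least $1-N^{-3}$.

*Proof.* **Step 1: removing shared directions.** Put $\beta=\xi^{-1/4}$ and $K=N^{1-\delta/2}$. For a subspace $U\subset\mathbb R^N$ with projection $P_U$, let

$$\Sigma_U(g)=X^{\mathsf T}(I-P_U)X+\sigma^2I .$$

Write $\nu_{\mathcal A}$ for $\nu$ conditioned on $\mathcal A$. Call $(\mathcal A,U)$ a *cell* if every unit vector $e\perp U$ satisfies

$$\nu_{\mathcal A}\big(e^{\mathsf T}X\Sigma_U^{-1}X^{\mathsf T}e>\beta\big)\le e^{-K}. \tag{8}$$

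We claim that every set of mass at least $1/2$ contains a cell with $\dim U\le L^3$. Start with $U=0$. Whenever (8) fails for some $e$, restrict $\mathcal A$ to the event in (8) and add $e$ to $U$.

Suppose this happens $p=\lceil L^3\rceil$ times. Then $\nu(\mathcal A)\ge\frac12e^{-Kp}=e^{-o(N)}$, so $\nu_{\mathcal A}^{\otimes2}(\text{close})\le e^{-N/2}$. By the determinant formula for a rank-one update, every $g\in\mathcal A$ satisfies

$$\beta p\le\ln\det\Sigma_{\{0\}}-\ln\det\Sigma_U. \tag{9}$$

Let $\lambda_i\ge\lambda_i'\ge\sigma^2$ be the ordered eigenvalues of these two matrices. Their differences sum to $\|P_UX\|_F^2$. By (5) and (7), at most $16L^2$ of the $\lambda_i$ are below $1/2$, and each contributes at most $2\Lambda$ to (9). The others satisfy $\ln(\lambda_i/\lambda_i')\le C\Lambda(\lambda_i-\lambda_i')$, as one sees by treating $\lambda_i'\ge1/4$ and $\lambda_i'<1/4$ separately. Therefore

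$$\beta p\le C\Lambda\big(\|P_UX\|_F^2+L^2\big). \tag{10}$$

The matrix $\int XX^{\mathsf T}d\nu_{\mathcal A}$ has the same nonzero eigenvalues as the operator with kernel $X(g)^{\mathsf T}X(g')$ on $L^2(\nu_{\mathcal A};\mathbb R^j)$. The part of this kernel given by $Q(g,g')I$ on pairs that are not close has operator norm at most $3\xi^{-1/2}$. By (7), the remainder has Hilbert–Schmidt norm at most $2L$. The $p$ largest eigenvalues therefore sum to at most $3\xi^{-1/2}p+2L\sqrt p$.

Averaging (10) now gives $\beta\le C\Lambda\xi^{-1/2}+o(1)$, which is false for large $\xi$. This proves the claim. Each cell obtained has mass at least $\frac12e^{-Kp}$, so repeating the construction yields finitely many disjoint cells of total mass at least $1/2$.

**Step 2: the initial mass.** For $g$ in a cell, write $\Sigma=\Sigma_U(g)$. By interlacing, at most $2L^3$ eigenvalues of $\Sigma$ lie below $1/2$. Let $P_g$ be their spectral projection. Then

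$$\Sigma^{-1}\preceq2I+\sigma^{-2}P_g,\qquad \ln\det\Sigma\le\operatorname{tr}\Sigma\le3k .$$

Define $\Gamma=\sigma^{-2}\int_{\rm cells}P_g\,d\nu$. Its trace is at most $L^4$ for large $N$.

By Markov's inequality, $h^{\mathsf T}\Sigma^{-1}h\le2|h|^2+4h^{\mathsf T}\Gamma h$ on a subset of the cells of mass at least $1/4$. Call a cell *good* if this subset makes up at least $1/8$ of it. The good cells have total mass at least $1/8$.

Fix a good cell and condition on $P_Uz$. Except with probability $N^{-4}$, we have $|P_Uz|^2\le L^4$. Put $r_0=h+X^{\mathsf T}P_Uz$. Since $\sigma^{-2}\xi^6L^4=o(k)$, we obtain

$$\int\phi(r_0;\Sigma)\,d\nu_{\mathcal A}\ge e^{-V},\qquad V=C(k+|h|^2+h^{\mathsf T}\Gamma h).$$

Note that $k\le V=o(K)$.

**Step 3: revealing the rest of $z$.** Realize $(I-P_U)z$ as the endpoint of a Brownian motion $(z_t)_{t\le1}$ in $U^\perp$. Put

$$r_t=r_0+X^{\mathsf T}z_t,\qquad \Sigma_t=(1-t)X^{\mathsf T}(I-P_U)X+\sigma^2I,\qquad \mathcal Z_t=\int\phi(r_t;\Sigma_t)\,d\nu_{\mathcal A}.$$

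Then $\mathcal Z_t$ is a positive martingale with $\mathcal Z_0\ge e^{-V}$, and $\mathcal Z_1$ is the desired integral over the cell. Let $\pi_t$ have density $\phi(r_t;\Sigma_t)/\mathcal Z_t$ with respect to $\nu_{\mathcal A}$. Itô's formula gives

$$d\ln\mathcal Z_t=-v_t\cdot dz_t-\tfrac12|v_t|^2dt,\qquad v_t=(I-P_U)\int X\Sigma_t^{-1}r_t\,d\pi_t .$$

Stop when $\mathcal Z_t$ first reaches $e^{-2V}$. Until then,

$$\ln\frac{d\pi_t}{d\nu_{\mathcal A}}\le2V+k\Lambda-\tfrac12r_t^{\mathsf T}\Sigma_t^{-1}r_t .$$

In particular the density is at most $e^{K/2}$. Since relative entropy is nonnegative, we also get $\int r_t^{\mathsf T}\Sigma_t^{-1}r_t\,d\pi_t\le C\Lambda V$.

We have $\Sigma_t\succeq\max(1-t,\sigma^3)\Sigma$. For a unit vector $e\perp U$, the quantity in (8) is always at most one, so its $\pi_t$-mean is at most $\beta+e^{-K/2}$. Applying Cauchy–Schwarz to $e\cdot v_t$ gives

$$|v_t|^2\le\frac{C\beta\Lambda V}{\max(1-t,\sigma^3)} .$$

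The quadratic variation up to the stopping time is thus at most $C\beta\Lambda^2V\le V$. To reach $e^{-2V}$, the martingale part of $\ln\mathcal Z_t$ must fall by $V/2$. This has probability at most $e^{-V/8}\le N^{-4}$.

Each good cell therefore fails with probability at most $2N^{-4}$. By Markov's inequality, with probability at least $1-N^{-3}$ the cells with $\mathcal Z_1\ge e^{-2V}$ have total mass at least $1/16$. ∎

### D. Adding all species

Define a measure $\mu$ on $\Omega$ by

$$d\mu=(2\pi\sigma^2)^{-m/2}\exp\Big(-\frac{N\|\mathcal R\|_F^2}{4\xi\sigma^2}\Big)d\nu_0 . \tag{11}$$

**Lemma 3.** There is a constant $C_1$, independent of $\xi$, such that for large $\xi$ we have $\mu(\Omega)\ge e^{-C_1N}$ w.h.p.

*Proof.* Reveal the selected species one at a time, scaffolds first, in an order chosen below from the past. Revealing $a$ means revealing its row $z^{\mathsf T}/\sqrt N$ of $B$, and the vector $z'/\sqrt N$ of its entries in $W_S$ with the scaffolds already revealed. Given the past, $z$ and $z'$ are independent standard Gaussians.

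Let $h_a/\sqrt N$ be the corresponding entries of $J$, and form $X$ from the revealed scaffolds. Starting from $\mu_0=\nu_0|_\Omega$, set

$$d\mu_{i+1}=\phi_\sigma(h+X^{\mathsf T}z)\,d\mu_i,\qquad h=\xi^{-1/2}(h_a+z').$$

Every prescribed pair occurs once, so $\mu_n=\mu$ for any order. Write $Z_i=\mu_i(\Omega)$.

*Close pairs.* Suppose (7) holds for the $j$ revealed scaffolds. The conditional expectation of the product of the new factors at $g$ and $g'$ is at most $(\det\mathcal C)^{-1/2}$, where

$$\mathcal C=(X\;X')^{\mathsf T}(X\;X')+\sigma^2I .$$

Replace each of the four Gram blocks by its scalar approximation from (7). Both the old and the new matrix are at least $\sigma^2I$, so the log determinant changes by at most $2L\sigma^{-2}\sqrt{2j}=o(k)$. The $o(1)$ errors in (5) are absorbed by $\sigma^2$. For a close pair this gives

$$(\det\mathcal C)^{-1/2}\le e^{o(k)}\Big(1+\frac2{\xi\Delta^2}\Big)^{j/2}\le e^{o(k)}(2/\Delta)^j .$$

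The product of these bounds over any number of steps is at most $e^{o(N)}(2/\Delta)^m$.

The bounded density of $\nu_0$ gives $\nu_0^{\otimes2}(\Delta\le x)\le(Cx)^N$. Since $N-m\ge\delta N/2$, the singularity $\Delta^{-m}$ is integrable, and

$$\iint_{\rm close}(2/\Delta)^m\,d\nu_0\,d\nu_0\le C^N\xi^{-\delta N/8}.$$

Recall that (7) holds w.h.p. at all steps. By Markov's inequality, after increasing $C$, w.h.p.

$$\mu_i^{\otimes2}(\text{close})\le C^N\xi^{-\delta N/8}\qquad\text{for all }i\le n. \tag{12}$$

*Choice of order.* Suppose the hypotheses of Lemma 2 hold for $\mu_i/Z_i$, and that $p$ species of the current type remain. Since

$$\sum_ah_a^{\mathsf T}\Gamma h_a\le N\|J\|^2\operatorname{tr}\Gamma,$$

one of them has $h_a^{\mathsf T}\Gamma h_a\le A^2nL^4/p$. Except with probability $N^{-3}$, we also have $|z'|^2\le2k$ and $z'^{\mathsf T}\Gamma z'\le k$. Then $|h|^2\le n$ for large $\xi$. For this species, Lemma 2 gives

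$$\ln(Z_{i+1}/Z_i)\ge-C\big(k+|h_a|^2+nL^4/p\big) \tag{13}$$

with conditional probability at least $1-N^{-2}$.

We reveal next the first candidate for which (13) has at least this conditional probability. If there is none, we take the first candidate.

*Induction.* For any order, the losses in (13) sum to at most

$$C\big(kn+N\|J\|_F^2+nL^4\ln N\big)\le(C_1-1)N,$$

with $C_1$ independent of $\xi$. Choose $\xi$ so large that the right side of (12) is at most $e^{-(2C_1+1)N}$. As long as $Z_i\ge e^{-C_1N}$, the bounds (7) and (12) then supply the hypotheses of Lemma 2. Since $Z_0\ge1/2$, induction and a union bound over the $n$ steps finish the proof. ∎

### E. From approximate to exact solutions

The derivative of $\Phi$ at $d$ is $-\mathcal L$, where

$$\mathcal Lw=\big(\Pi(BG\,\mathrm{diag}(w)\,GB^{\mathsf T}),\ \langle w/d^2\rangle\big).$$

Put $\zeta=\xi^{-200/\delta}$. Call $g\in\Omega$ *regular* if the following two conditions hold.

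(i) For all $p\ge1$ and $w\in[-1,1]^N$, we have $\|\Pi(B(G\,\mathrm{diag}(w))^pGB^{\mathsf T})\|_F\le p\,\xi^{3p+4}$.

(ii) The image $\mathcal L[-1,1]^N$ contains the ball of radius $\zeta/2$ about the origin of $\mathcal S\oplus\mathbb R$.

Regularity does not depend on $W_S$.

**Lemma 4.** For large $\xi$, each fixed $g\in\Omega$ is regular with probability at least $1-\xi^{-N}$.

*Proof.* In (i), allow the $p$ diagonal factors to differ. By multilinearity it suffices to check $2^{pN}$ choices of signs. Use (6) with $x=p\xi$ and $\|G\|\le\xi^3$, and sum over $p$. This shows that (i) fails with probability at most $e^{-c\xi N}$.

The support function of the convex set $\mathcal L[-1,1]^N$ is the seminorm

$$\Psi(Y,\upsilon)=\frac1N\sum_\gamma\big|x_\gamma^{\mathsf T}Yx_\gamma+\upsilon/d_\gamma^2\big|,$$

where $x_\gamma$ are the columns of $\sqrt NBG$. We must show that $\Psi\ge\zeta/2$ on the unit sphere of $\mathcal S\oplus\mathbb R$. When (i) holds, $\Psi$ is $\xi^8$-Lipschitz.

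Since $G^2\succeq c^2I$, we can write $x_\gamma=x_\gamma'+cz_\gamma$ in law, where the $z_\gamma$ are independent standard Gaussians, independent of all the $x'_\gamma$. Condition on the latter. If $\lambda_i$ are the eigenvalues of $Y$, the characteristic function of $x_\gamma^{\mathsf T}Yx_\gamma$ has modulus at most

$$\prod_i(1+ct^2\lambda_i^2)^{-1/4}\le(1+ct^2\|Y\|_F^2)^{-1/4}.$$

Let $\varrho(Y)$ be the Frobenius distance from $Y$ to the matrices of rank at most two. Order the $|\lambda_i|$ decreasingly and group the indices modulo three. Each group has sum of squares at least $\varrho^2/3$, so the product is also at most $(1+ct^2\varrho^2)^{-3/4}$.

Esseen's inequality bounds the probability of an interval of length $x$ by $Cx$ times the integral of this modulus over $|t|\le1/x$. Moreover, $\Psi\le x$ forces at least $(1-\delta/8)N$ of its terms to be at most $8x/\delta$. Conditional independence therefore gives, for fixed $(Y,\upsilon)$,

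$$\mathbb P(\Psi\le x)\le C^N\min\Big\{\sqrt{x/\|Y\|_F},\ x/\varrho(Y)\Big\}^{(1-\delta/8)N}. \tag{14}$$

Divide the unit sphere into three parts.

1. If $\|Y\|_F\le\xi^{-16}$, then (i) gives $\Psi\ge c|\upsilon|-\xi^{-8}\ge\zeta$.

2. Suppose $\|Y\|_F>\xi^{-16}$ and $\varrho(Y)\le\xi^{-32}$. Rank-two matrices have $O(n)=o(N)$ parameters, so this part contains a $4\xi^{-32}$-net of size $e^{o(N)}$. Apply (14) on the net with $x=5\xi^{-24}$. Outside an event of probability $(C\xi^{-3})^N$, condition (i) then gives $\Psi\ge\xi^{-24}$ on the whole part.

3. On the remainder, $\varrho(Y)>\xi^{-32}$. Take a net of mesh $\zeta/(2\xi^8)$ and apply (14) with $x=\zeta$. The probability of a failure on the net is at most
$$C^N(\xi^8/\zeta)^{(1-\delta/2)N}(\xi^{32}\zeta)^{(1-\delta/8)N}\le(C\xi^{-10})^N .$$
Otherwise (i) gives $\Psi\ge\zeta/2$ on the whole part.

The failure probabilities sum to at most $\xi^{-N}$. ∎

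*Proof of the Proposition.* Averaged over $W_S$, the density in (11) is at most $\xi^{m/2}$. By Lemma 4, the expected $\mu$-mass of the irregular points is at most $\xi^{-N/2}$. This mass is therefore at most $\xi^{-N/4}$ w.h.p.

The points with $\|\mathcal R\|_F>\sqrt\sigma$ have $\mu$-mass at most $\sigma^{-m}e^{-N/(4\xi\sigma)}$. For large $\xi$, both masses are $o(e^{-C_1N})$. By Lemma 3 there is thus w.h.p. a regular $g\in\Omega$ whose background $d$ satisfies $\|\Phi(d)\|\le2\sqrt\sigma$.

The Neumann series for $G(d+w)$ and condition (i) give, for $\|w\|_\infty\le\xi^{-4}$,

$$\Phi(d+w)=\Phi(d)-\mathcal Lw+\mathcal N(w),\qquad \|\mathcal N(w)\|\le\xi^{11}\|w\|_\infty^2 .$$

Set

$$r_*=\zeta\xi^{-12},\qquad r=\zeta r_*/8,\qquad \mathcal Q=d+[-r_*,r_*]^N .$$

On $\mathcal Q$ we have $\frac12\xi^{-3}I\preceq G^{-1}\preceq CI$ and $\|\mathcal N\|\le r$. Since $r$ decays only as a power of $\xi$, we also have $2\sqrt\sigma\le r$ for large $\xi$.

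Given a continuous $E$ of norm at most $r$, associate with each $w\in[-r_*,r_*]^N$ the set

$$\big\{w'\in[-r_*,r_*]^N:\ \mathcal Lw'=\Phi(d)+\mathcal N(w)-E(d+w)\big\}.$$

The right side of this equation has norm at most $3r<\zeta r_*/2$, so the set is nonempty by (ii). It is convex, and the correspondence has a closed graph. Kakutani's theorem gives a fixed point $w$, at which $\Phi(d+w)=E(d+w)$. ∎

## References

[1] J. Berry, C. P. Brangwynne and M. Haataja, Rep. Prog. Phys. **81**, 046601 (2018).

[2] R. P. Sear and J. A. Cuesta, Phys. Rev. Lett. **91**, 245701 (2003).

[3] W. M. Jacobs, Phys. Rev. Lett. **126**, 258101 (2021).

[4] D. Zwicker and L. Laan, Proc. Natl. Acad. Sci. U.S.A. **119**, e2201250119 (2022).

[5] F. C. Thewes, M. Krüger and P. Sollich, Phys. Rev. Lett. **131**, 058401 (2023); arXiv:2211.04170.

[6] W. Ledermann, Psychometrika **2**, 85 (1937); A. Shapiro, Psychometrika **47**, 187 (1982).

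[7] M. B. Hastings, arXiv:cond-mat/9906186; T. Aspelmeier and M. A. Moore, arXiv:cond-mat/0310531.

[8] A. Bhardwaj and V. Narayanan, arXiv:2610.34324; *Optimal Rank and Stability of Random Semidefinite Programs*, arXiv:2612.48601.

[9] J. Saunderson, V. Chandrasekaran, P. A. Parrilo and A. S. Willsky, SIAM J. Matrix Anal. Appl. **33**, 1395 (2012).

[10] A. Montanari and E. Subag, arXiv:2306.13326.

[11] M. Talagrand, *Mean Field Models for Spin Glasses* (Springer, 2011); S. Nakajima and N. Sun, *Sharp threshold sequence and universality for Ising perceptron models*, SODA (2023).

[12] F. Comets and J. Neveu, Commun. Math. Phys. **166**, 549 (1995).

[13] A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability* (Cambridge, 2006); F. Lehner, Amer. J. Math. **121**, 453 (1999).

[14] B. S. Kashin, Izv. Akad. Nauk SSSR Ser. Mat. **41**, 334 (1977); A. E. Litvak, A. Pajor, M. Rudelson and N. Tomczak-Jaegermann, Adv. Math. **195**, 491 (2005).

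[15] R. Vershynin, *High-Dimensional Probability* (Cambridge, 2018); R. J. Adler and J. E. Taylor, *Random Fields and Geometry* (Springer, 2007).
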